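# A Short Proof of the Equality of the Rubinov and the Mordukhovich Symmetric Subdifferential for Differences of Sublinear Functions in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Baier, Farkhi and Roshchina proved that, for a difference of two finite sublinear functions on $\mathbb R^2$, the Mordukhovich symmetric subdifferential at the origin equals the Rubinov subdifferential. They also identified the parts of the latter that form the Mordukhovich subdifferential and superdifferential. We give a short, self-contained proof of this theorem.

Positive homogeneity reduces the Fréchet subdifferentials away from the origin to those of the restrictions of the function to the tangent lines of the unit circle. On each line, it then suffices to know that the slope of a convex function is monotone. The same argument recovers the directed subdifferential from outer limits of Fréchet subdifferentials. For a difference of finite convex functions on $\mathbb R^2$, the results apply to the directional derivative at any point.

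**2010 Mathematics Subject Classification.** Primary 49J52; Secondary 26B25, 90C26

**Key words:** Mordukhovich subdifferential, Rubinov subdifferential, Fréchet subdifferential, directed sets, difference of convex (DC) functions, one-sided derivatives

## 1 Introduction

The Mordukhovich subdifferential is a basic tool of variational analysis [9, 11]. It is an outer limit of Fréchet subdifferentials, and in general it satisfies the sum rule only as an inclusion. The directed subdifferential [3] of a difference of convex (DC) functions is additive, since it is a difference of two convex subdifferentials in the linear space of directed sets [1, 2]. Its visualization is called the Rubinov subdifferential.

Baier, Farkhi and Roshchina [4, Theorems 3.13 and 3.14] showed that, for a difference of sublinear (DS) functions on $\mathbb R^2$, the Mordukhovich subdifferential and superdifferential at the origin are explicit parts of the Rubinov subdifferential and together exhaust it. Their proof passes through ten lemmas. It expresses Fréchet subdifferentials as geometric differences of convex sets, determines limits of supporting faces, and computes the geometric difference of two parallel segments. It also uses the separation theorem and the almost everywhere differentiability of Lipschitz functions in the plane.

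We prove the same theorem without these steps. The main point is Lemma 3.1, which computes the Fréchet subdifferential of a positively homogeneous function $f$ from the restrictions of $f$ to the tangent lines of the unit circle. Applied to $f$, it turns the Mordukhovich subdifferential into a question in one variable. Applied to the two sublinear terms of $f$, it gives the directed subdifferential. Both objects are thus expressed by the same two one-sided derivatives on each line, and the theorem follows by comparing the expressions.

Several ingredients have earlier sources. The restrictions to tangent lines were used by Baier, Farkhi and Roshchina in [6] to construct the directed subdifferential without a DC decomposition, and our Lemma 3.3 is a planar case of [6, Theorem 4.1]. The scaling and compactness argument in Proposition 3.2 is the one behind [4, Proposition 3.1]; see [12] for related work on positively homogeneous functions. Recovering a point of a curve from a support function and its derivative is classical, and is the basis of the theory of hedgehogs [7, 8]. The facts on functions of one variable in Lemma 2.1 are standard. Our contribution is to carry out the computation of the Mordukhovich subdifferential on the tangent lines as well. All the auxiliary results just mentioned are proved below, and only definitions are taken from the literature on directed sets.

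Section 2 fixes the notation and treats functions of one variable. Section 3 contains the proof and its consequence for DC functions. Two examples follow in Sect. 4, and Sect. 5 comments on the role of the dimension.

## 2 Preliminaries

All functions are finite-valued. A function $f$ is *positively homogeneous* if $f(\lambda x)=\lambda f(x)$ for all $x$ and all $\lambda>0$, and *sublinear* if it is also convex. We write $\mathcal S_1$ for the unit circle, $\operatorname{co}$ for the convex hull, $\operatorname{bd}$ for the boundary, and $\ominus A=\{-a\mid a\in A\}$. Throughout,
$$[a,b]=\{y\in\mathbb R\mid a\le y\le b\},\quad\text{so that } [a,b]=\emptyset \text{ if } a>b .$$

The *outer limit* $\operatorname{Limsup}_{x\to\bar x}F(x)$ consists of all limits of sequences $v_k\in F(x_k)$ with $x_k\to\bar x$, where $x_k=\bar x$ is allowed. For a real variable, $t\downarrow0$ and $t\uparrow0$ restrict the sequences to positive and negative values, respectively.

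The *Fréchet subdifferential* of $f:\mathbb R^n\to\mathbb R$ at $x$ is
$$\partial_Ff(x)=\Big\{v\;\Big|\;\liminf_{z\to x}\frac{f(z)-f(x)-\langle v,z-x\rangle}{\|z-x\|}\ge0\Big\}.$$
If $f:\mathbb R^2\to\mathbb R$ is positively homogeneous, then $f(0)=0$, and rescaling $z$ in this quotient gives
$$\partial_Ff(0)=\{v\mid\langle v,l\rangle\le f(l)\ \ \forall l\in\mathcal S_1\},\qquad \partial_Ff(\lambda x)=\partial_Ff(x)\quad(\lambda>0).\tag{1}$$

We use the following textbook facts on a convex function $g:\mathbb R^n\to\mathbb R$; see [10, Sects. 10, 23, 24] and [11, Proposition 8.12].

- **(C1)** The function $g$ is continuous, and $\partial_Fg(x)$ equals the nonempty compact convex set $\partial g(x)=\{v\mid g(z)\ge g(x)+\langle v,z-x\rangle\ \forall z\}$.
- **(C2)** The directional derivative $g'(x;\cdot)$ is finite and sublinear, and $\partial[g'(x;\cdot)](0)=\partial g(x)$.
- **(C3)** If $n=1$, the left and right derivatives $g'_-$, $g'_+$ are finite, and
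$$g'_-(s)\le g'_+(s)\le\frac{g(t)-g(s)}{t-s}\le g'_-(t)\qquad(s<t).$$

The first lemma contains all that we need about limits of subdifferentials.

**Lemma 2.1.** *Let $\varphi$ be a difference of two convex functions on $\mathbb R$. Then*
$$\partial_F\varphi(t)=[\varphi'_-(t),\varphi'_+(t)]\qquad(t\in\mathbb R),\tag{2}$$
$$\operatorname*{Limsup}_{t\uparrow0}\partial_F\varphi(t)=\{\varphi'_-(0)\},\qquad \operatorname*{Limsup}_{t\downarrow0}\partial_F\varphi(t)=\{\varphi'_+(0)\}.\tag{3}$$

*Proof.* The quotient defining $b\in\partial_F\varphi(t)$ tends to $\varphi'_+(t)-b$ from the right and to $b-\varphi'_-(t)$ from the left. This gives (2).

Let $g$ be convex on $\mathbb R$. For $t>0$, (C3) yields
$$g'_+(0)\le g'_-(t)\le g'_+(t)\le\frac{g(2t)-g(t)}{t}=2\,\frac{g(2t)-g(0)}{2t}-\frac{g(t)-g(0)}{t}.$$
Hence both $g'_-(t)$ and $g'_+(t)$ tend to $g'_+(0)$ as $t\downarrow0$. Also by (C3), the open intervals $(g'_-(t),g'_+(t))$ are pairwise disjoint, so $g'_-(t)=g'_+(t)$ for all but countably many $t$.

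Both properties pass to differences. Thus the two endpoints in (2) tend to $\varphi'_+(0)$ as $t\downarrow0$, and the interval is nonempty for arbitrarily small $t>0$. This proves the second equality in (3). The first follows by considering $t\mapsto\varphi(-t)$. $\square$

## 3 The Two Subdifferentials along Tangent Lines

The *Mordukhovich subdifferential*, *superdifferential* and *symmetric subdifferential* of a continuous function $f$ are
$$\partial_Mf(x)=\operatorname*{Limsup}_{z\to x}\partial_Ff(z),\qquad \partial_M^+f(x)=\ominus\,\partial_M(-f)(x),\qquad \partial_M^0f(x)=\partial_Mf(x)\cup\partial_M^+f(x).$$

We recall the definitions of [1, 2, 3] in coordinates. For $l=(l_1,l_2)\in\mathcal S_1$ put $l'=(l_2,-l_1)$. The projected rotation $\pi_{1,2}R_{2,l}$ of [4] is then the map $v\mapsto\langle v,l'\rangle$. A *directed set* in $\mathbb R^2$ is a family
$$\vec A=\big(\vec A_1(l),a_2(l)\big)_{l\in\mathcal S_1},\qquad \vec A_1(l)=\overrightarrow{[c(l),d(l)]},$$
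where $a_2$ is continuous and $c,d$ are bounded real functions. The case $c(l)>d(l)$ is allowed, and linear operations act separately on $c$, $d$ and $a_2$.

Let $C\subset\mathbb R^2$ be nonempty, convex and compact, with support function $\delta^*(l,C)=\max_{v\in C}\langle v,l\rangle$ and supporting faces $Y(l,C)=\{v\in C\mid\langle v,l\rangle=\delta^*(l,C)\}$. Its embedding $J_2(C)$ is the directed set given by
$$a_2(l)=\delta^*(l,C),\qquad [c(l),d(l)]=\{\langle v,l'\rangle\mid v\in Y(l,C)\}.$$
The *directed subdifferential* of $f=g-h$, with $g,h$ convex, is
$$\vec\partial f(x)=J_2(\partial g(x))-J_2(\partial h(x)).$$

The *positive* and *negative parts* of $\vec A_1(l)$ and $\vec A$ are
$$P_1(\vec A_1(l))=[c(l),d(l)],\qquad P_2(\vec A)=\{v\mid\langle v,l\rangle\le a_2(l)\ \ \forall l\in\mathcal S_1\},$$
$$N_1(\vec A_1(l))=[d(l),c(l)],\qquad N_2(\vec A)=\{v\mid\langle v,l\rangle\ge a_2(l)\ \ \forall l\in\mathcal S_1\}.$$
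Let $Q_{2,l}(y)=a_2(l)\,l+y\,l'$ be the *reprojection*. The *mixed-type part* is the union of the segments $Q_{2,l}(\operatorname{co}\{c(l),d(l)\})$, with the boundaries of $P_2(\vec A)$ and $N_2(\vec A)$ removed. The *visualization* $V_2(\vec A)$ is the union of the positive, negative and mixed-type parts. Since $P_2(\vec A)$ and $N_2(\vec A)$ are closed,
$$V_2(\vec A)=P_2(\vec A)\cup N_2(\vec A)\cup\bigcup_{l\in\mathcal S_1}Q_{2,l}\big(\operatorname{co}\{c(l),d(l)\}\big).\tag{4}$$
The *Rubinov subdifferential* of $f$ at $x$ is $V_2(\vec\partial f(x))$.

For $f:\mathbb R^2\to\mathbb R$ and $l\in\mathcal S_1$, denote the restriction of $f$ to the tangent line at $l$ by
$$f_l(t)=f(l+tl')\qquad(t\in\mathbb R).$$
The next lemma says that a Fréchet subgradient of a positively homogeneous function is a subgradient along this line, completed by Euler's identity.

**Lemma 3.1.** *Let $f:\mathbb R^2\to\mathbb R$ be positively homogeneous, $l\in\mathcal S_1$ and $t\in\mathbb R$. Then*
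$$\partial_Ff(l+tl')=\big\{(f_l(t)-tb)\,l+b\,l'\;\big|\;b\in\partial_Ff_l(t)\big\}.\tag{5}$$

*Proof.* Put $x=l+tl'$ and $v=al+bl'$. The equality $a=f_l(t)-tb$ is equivalent to Euler's identity $\langle v,x\rangle=f(x)$.

Let $v\in\partial_Ff(x)$. Taking $z=sx$ in the definition, with $s\to1$ from either side, gives $\langle v,x\rangle=f(x)$. Taking $z=l+\tau l'$ with $\tau\to t$ gives $b\in\partial_Ff_l(t)$.

Conversely, let $\langle v,x\rangle=f(x)$ and $b\in\partial_Ff_l(t)$. Write $z$ near $x$ as $z=s(l+\tau l')$ with $s>0$, and note that $\tau\to t$ as $z\to x$. For any $\varepsilon>0$ and all $z$ close enough to $x$,
$$f(z)-f(x)-\langle v,z-x\rangle=f(z)-\langle v,z\rangle=s\big(f_l(\tau)-f_l(t)-b(\tau-t)\big)\ge-\varepsilon s|\tau-t|.$$
Since $s(\tau-t)=\langle z-x,\,l'-tl\rangle$, the right-hand side is at least $-\varepsilon\sqrt{1+t^2}\,\|z-x\|$. Hence $v\in\partial_Ff(x)$. $\square$

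Suppose that $f$ is also continuous, and let $t_k\to0$. The vectors $(f_l(t_k)-t_kb_k)\,l+b_kl'$ converge if and only if the numbers $b_k$ converge to some $b$, and their limit is then $f(l)\,l+b\,l'$. Therefore (5) gives
$$\operatorname{Limsup}\partial_Ff(l+tl')=\big\{f(l)\,l+b\,l'\;\big|\;b\in\operatorname{Limsup}\partial_Ff_l(t)\big\}\tag{6}$$
for each of the limits $t\to0$, $t\uparrow0$ and $t\downarrow0$. This reduces the Mordukhovich subdifferential to one variable.

**Proposition 3.2.** *Let $f:\mathbb R^2\to\mathbb R$ be continuous and positively homogeneous. Then*
$$\partial_Mf(0)=\partial_Ff(0)\cup\bigcup_{l\in\mathcal S_1}\big\{f(l)\,l+b\,l'\;\big|\;b\in\partial_Mf_l(0)\big\}.\tag{7}$$

*Proof.* By (6), the set indexed by $l$ is $\operatorname{Limsup}_{t\to0}\partial_Ff(l+tl')$. It lies in $\partial_Mf(0)$, because by (1) points $l+t_kl'$ may be replaced by $(l+t_kl')/k\to0$. The inclusion $\partial_Ff(0)\subset\partial_Mf(0)$ holds by definition.

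Conversely, let $v_k\in\partial_Ff(x_k)$ with $x_k\to0$ and $v_k\to v$. If $x_k=0$ infinitely often, then $v$ lies in the closed set $\partial_Ff(0)$. Otherwise, $x_k/\|x_k\|\to l\in\mathcal S_1$ along a subsequence. For large $k$ in this subsequence, $x_k$ is a positive multiple of $l+t_kl'$, where $t_k=\langle x_k,l'\rangle/\langle x_k,l\rangle\to0$. By (1), $v_k\in\partial_Ff(l+t_kl')$, so $v$ lies in the set indexed by $l$. $\square$

If $f=g-h$ with $g,h$ sublinear, then $f_l=g_l-h_l$ is DC on $\mathbb R$, and we set
$$\alpha(l)=(f_l)'_-(0),\qquad\beta(l)=(f_l)'_+(0).$$
Lemma 3.1 also shows that these numbers are the endpoints of the directed intervals (cf. [6, Theorem 4.1]).

**Lemma 3.3.** *Let $f=g-h$ with $g,h:\mathbb R^2\to\mathbb R$ sublinear. Then*
$$\vec\partial f(0)=\Big(\overrightarrow{[\alpha(l),\beta(l)]},\,f(l)\Big)_{l\in\mathcal S_1}.$$

*Proof.* Each side is the difference of the corresponding expressions for $g$ and $h$, so it suffices to treat $f=g$. By (C1), (5) with $t=0$, and (2),
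$$\partial g(l)=\{g(l)\,l+b\,l'\mid b\in[\alpha(l),\beta(l)]\}\ne\emptyset.\tag{8}$$
Now $v\in\partial g(l)$ means that the positively homogeneous function $g-\langle v,\cdot\rangle$ has a global minimum at $l$. This happens exactly when that function is nonnegative and vanishes at $l$. Hence
$$\partial g(l)=\{v\in\partial g(0)\mid\langle v,l\rangle=g(l)\}.$$
This set is nonempty, and $\langle v,l\rangle\le g(l)$ for all $v\in\partial g(0)$. Thus $\delta^*(l,\partial g(0))=g(l)$ and $Y(l,\partial g(0))=\partial g(l)$. The claim now follows from (8) and the definition of $J_2$. $\square$

The first consequence is the construction of the directed subdifferential from outer limits, due to [4, Theorem 3.11].

**Theorem 3.4.** *Let $f=g-h$ with $g,h:\mathbb R^2\to\mathbb R$ sublinear. For every $l\in\mathcal S_1$, the sets $\operatorname{Limsup}_{t\downarrow0}\partial_Ff(l\pm tl')$ are singletons $\{w^\pm(l)\}$, and*
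$$\vec\partial f(0)=\Big(\overrightarrow{[\langle w^-(l),l'\rangle,\langle w^+(l),l'\rangle]},\,f(l)\Big)_{l\in\mathcal S_1}.$$

*Proof.* By (3) and (6), the two sets consist of the points $w^-(l)=f(l)\,l+\alpha(l)\,l'$ and $w^+(l)=f(l)\,l+\beta(l)\,l'$, respectively. Apply Lemma 3.3. $\square$

We come to the main theorem, which comprises [4, Theorems 3.13 and 3.14].

**Theorem 3.5.** *Let $f=g-h$ with $g,h:\mathbb R^2\to\mathbb R$ sublinear, and let $\vec A=\vec\partial f(0)$. Then*
$$\partial_Mf(0)=P_2(\vec A)\cup\bigcup_{l\in\mathcal S_1}Q_{2,l}\Big(P_1(\vec A_1(l))\cup\operatorname{bd}N_1(\vec A_1(l))\Big),\tag{9}$$
$$\partial_M^+f(0)=N_2(\vec A)\cup\bigcup_{l\in\mathcal S_1}Q_{2,l}\Big(N_1(\vec A_1(l))\cup\operatorname{bd}P_1(\vec A_1(l))\Big),\tag{10}$$
$$\partial_M^0f(0)=V_2(\vec A).\tag{11}$$
*Here the boundaries are taken in $\mathbb R$.*

*Proof.* By Lemma 3.3 we have $a_2(l)=f(l)$. Hence $P_2(\vec A)=\partial_Ff(0)$ by (1), and $Q_{2,l}(b)=f(l)\,l+b\,l'$.

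Fix $l$ and abbreviate $\alpha=\alpha(l)$, $\beta=\beta(l)$. A sequence $t_k\to0$ has a subsequence that is identically zero, negative or positive. So Lemma 2.1 gives
$$\partial_Mf_l(0)=[\alpha,\beta]\cup\{\alpha,\beta\}=[\alpha,\beta]\cup\operatorname{bd}[\beta,\alpha].$$
For the second equality, both sides are $[\alpha,\beta]$ if $\alpha\le\beta$, and $\{\alpha,\beta\}$ otherwise. By Lemma 3.3, the last set is $P_1(\vec A_1(l))\cup\operatorname{bd}N_1(\vec A_1(l))$. Thus (7) is precisely (9).

Next apply (9) to $-f=h-g$, which changes the signs of $a_2$, $\alpha$ and $\beta$, and take pointwise negatives. Since $\ominus P_2(-\vec A)=N_2(\vec A)$, $\ominus[-\alpha,-\beta]=[\beta,\alpha]$ and $\ominus[-\beta,-\alpha]=[\alpha,\beta]$, we obtain (10).

Finally, $[\alpha,\beta]\cup[\beta,\alpha]=\operatorname{co}\{\alpha,\beta\}$, so the union of (9) and (10) is (4). $\square$

For DC functions that need not be positively homogeneous, we recover [4, Theorems 3.16 and 3.17].

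**Theorem 3.6.** *Let $f=g-h$ with $g,h:\mathbb R^2\to\mathbb R$ convex, let $x\in\mathbb R^2$, and put $p=f'(x;\cdot)$. Then $\vec\partial p(0)=\vec\partial f(x)$, and Theorems 3.4 and 3.5 hold with $p$ in place of $f$ and $\vec A=\vec\partial f(x)$. In particular,*
$$\partial_M^0[f'(x;\cdot)](0)=V_2(\vec\partial f(x)).$$

*Proof.* By (C2), $p=g'(x;\cdot)-h'(x;\cdot)$ is a difference of sublinear functions whose subdifferentials at $0$ are $\partial g(x)$ and $\partial h(x)$. $\square$

**Remark 3.7.** The proof of Theorem 3.6 only needs $f'(x;\cdot)$ to be DS. It therefore also covers quasidifferentiable functions on $\mathbb R^2$, whose directed subdifferential at $x$ is that of $f'(x;\cdot)$ at $0$; see [5] and [6, Lemma 3.1].

## 4 Examples

Formulas (9) and (10) give a simple rule. Each direction $l$ determines a segment with endpoints $w^-(l)$ and $w^+(l)$, and these endpoints belong to both $\partial_Mf(0)$ and $\partial_M^+f(0)$. The direction contributes the whole segment to $\partial_Mf(0)$ if $\alpha(l)\le\beta(l)$, and to $\partial_M^+f(0)$ if $\alpha(l)\ge\beta(l)$. If $f$ is differentiable at $l$, the segment is the point $\nabla f(l)$. We apply this rule to two examples treated in [4].

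**Example 4.1** ([4, Example 4.1]). Let $f(x)=|x_1|+|x_2|-r\|x\|$ with $r>0$. The directions off the axes contribute the gradients $(\operatorname{sgn}l_1,\operatorname{sgn}l_2)-rl$. Let $\Gamma$ be the closure of this set, a union of four quarter circles.

For $l$ on an axis, $f_l(t)=1+|t|-r\sqrt{1+t^2}$, so $\alpha(l)=-1$ and $\beta(l)=1$. This gives the segment $S_l=\{(1-r)\,l+b\,l'\mid|b|\le1\}$, whose endpoints lie in $\Gamma$.

Let $B_r(v)$ be the closed disc with centre $v$ and radius $r$. Comparing support functions, $v\in P_2(\vec A)$ means $B_r(v)\subset[-1,1]^2$, and $v\in N_2(\vec A)$ means $B_r(v)\supset[-1,1]^2$. Hence
$$\partial_Mf(0)=[r-1,1-r]^2\cup\Gamma\cup\bigcup_{l\in\mathcal S_1,\ l_1l_2=0}S_l,\qquad \partial_M^+f(0)=\Gamma\cup\bigcap_{w\in\{-1,1\}^2}B_r(w).$$

**Example 4.2** ([9, Example 2.49], [4, Example 4.2]). The function $f(x)=\big||x_1|+x_2\big|$ is linear on four sectors, with gradients $(\pm1,\pm1)$. It is locally convex along the rays through $(0,1)$, $(1,-1)$ and $(-1,-1)$. These rays contribute the top side and the two diagonals of $[-1,1]^2$ to $\partial_Mf(0)$.

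For $l=(0,-1)$ we have $f_l(t)=1-|t|$ near $0$, so this direction contributes the bottom side to $\partial_M^+f(0)$. Testing the defining inequalities on the four rays gives $P_2(\vec A)=\{v\mid|v_1|\le v_2\le1\}$ and $N_2(\vec A)=\emptyset$. Therefore
$$\partial_Mf(0)=\{v\mid|v_1|\le v_2\le1\}\cup\{v\mid|v_1|=|v_2|\le1\},$$
$$\partial_M^+f(0)=\{(-1,1),(1,1)\}\cup\big([-1,1]\times\{-1\}\big).$$

## 5 Conclusions

For DS functions in the plane, the equality of the Rubinov and the Mordukhovich symmetric subdifferential at the origin comes down to one fact: the Mordukhovich subdifferential of a DC function of one variable is determined by its two one-sided derivatives. Positive homogeneity transfers this fact to the plane.

This also explains where the argument needs dimension two. In higher dimensions the restrictions to tangent hyperplanes are DC functions of several variables, and their directional derivatives no longer determine their Mordukhovich subdifferentials. For instance, the function
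$$\varphi(x)=\max\{2x_2,\,x_1^2+x_2\}-\max\{0,\,x_1^2+x_2\}$$
of [4, Example 4.3] has the linear directional derivative $\varphi'(0;l)=l_2$. Yet it vanishes on the region $|x_2|<x_1^2$, so $0\in\partial_M\varphi(0)$. The same example shows that the directional derivative in Theorem 3.6 cannot be replaced by the function itself.
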